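\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\lot}[1]{\langle #1\rangle}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\wait}{\mathrm{wait}}

\begin{document}

\title{Sampled Policy Iteration Can Take Doubly Exponential Time for Co-safe LTL Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-free policy iteration for co-safe linear temporal logic (sc-LTL) is known to terminate at an optimal policy when its action values are exact. We study the case in which policy evaluation stays exact but each action value is an average of $N$ fresh samples. We construct reachability problems with $O(d)$ state-action pairs and optimal value $1$ in which only one comparison is noisy. From a given initial policy, and with zero improvement threshold, the exact method stops after $d+1$ improvements. For every finite $N$, the sampled method instead spends $2^{2^{\Omega(d)}}$ iterations at policies of value at most $2^{-d}$, with high probability. This bound is tight when the sampled transition probabilities are bounded below. From another initial policy, no fixed threshold avoids it unless $N$ is at least of order $d$ times the square of the exponentially large horizon, and that order suffices. The proof turns any run of Howard's algorithm of length $L$ on a two-action discounted MDP into a sampled run of length $2^{\Omega(L)}$, and applies this reduction to a recent lower bound of Zhong and Ye.
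\end{abstract}

\begin{IEEEkeywords}
Markov decision processes, Policy iteration, Reachability analysis, Reinforcement learning, Lower bounds.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{lanning} for a co-safe linear temporal logic (sc-LTL) task~\cite{kupferman} in a finite Markov decision process (MDP) amounts to maximizing a reachability probability~\cite{baier}. Xuan and Wang~\cite{xuan} recently gave a model-free policy iteration method for this problem. It evaluates a policy without discounting after clamping the states of value zero. It then changes an action only if a sampled action value beats that of the current action by more than a threshold $\delta$. They prove finite termination at an optimal policy for $\delta=0$ and exact action values. They describe exactness as a simplification, and suggest a positive threshold above the Hoeffding error when samples are finite. This raises the question of how far either requirement can be relaxed.

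Existing lower bounds for policy iteration are singly exponential. Building on Friedmann's construction for games~\cite{friedmann}, exponential bounds for Howard's algorithm~\cite{howard} were proved for total and average reward~\cite{fearnley}, discounted reward~\cite{hollanders}, reachability~\cite{christ}, and deterministic discounted MDPs with two actions per state~\cite{zhong}. Superpolynomial bounds also survive a one-time perturbation of the model~\cite{christ}. In these settings, as for randomized selection among improving switches~\cite{mansour}, every step improves the policy. A run is therefore never longer than the list of all policies.

With fresh samples in each iteration, this ceiling disappears, because a policy can be visited again. Adversarial errors can make policy iteration oscillate forever~\cite{bertsekas}. Sampling errors, however, are unbiased and independent, and they vanish as the sample size grows. The analyses of simulation-based policy iteration in~\cite{cooper,haskell} give sample sizes that suffice for convergence or near-optimality. To our knowledge, the worst-case number of iterations at an arbitrary sample size has not been determined.

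We show that, for $\delta=0$ and exact policy evaluation, this number is doubly exponential at every finite sample size. The lower bound (Theorem~\ref{thm:main}) holds on instances that the exact method solves in linearly many steps from the same initial policy. The upper bound (Theorem~\ref{thm:upper}) matches it when the sampled transition probabilities are bounded below. Thus sampling can make policy iteration exponentially slower than enumerating all policies. Our instances have exponentially large horizons, and on them the Hoeffding sample size is necessary up to a constant factor, whatever fixed $\delta$ is used. The main tool is a reduction (Theorem~\ref{thm:amp}) in which one noisy comparison keeps restarting a long run of Howard's algorithm, while the initial state cannot improve until that run finishes. Finally, a scale-free switching test finds near-optimal policies in singly exponential time, with a sample size that does not depend on the horizon (Theorem~\ref{thm:relative}).

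Our bound differs from the intractability result of~\cite{yang}, which rests on transitions too rare to be observed. Here the algorithm is given the exact value function of every policy it visits. It also differs from counterexamples for Monte Carlo control~\cite{oliviers}, which exploit incomplete evaluation and uneven update frequencies. We borrow from~\cite{friedmann,fearnley} the idea of hiding a valuable cycle behind a tiny one-step gain and distracting the state that could close it. The new gadgets supply this distraction, and a restart mechanism, for an arbitrary two-action discounted MDP.

\section{Preliminaries}\label{sec:prelim}

This section defines the algorithm and recalls two known results. We work with reachability, which is the sc-LTL objective $\Diamond\,\mathrm{goal}$ and to which every sc-LTL objective reduces~\cite{baier}.

\begin{definition}
A reachability MDP has a finite state set $S$, finite action sets $A(s)$, a transition kernel $T$, an initial state $s_0$, and a nonempty target set $Z\subseteq S$. Its \emph{size} $n$ is the number of state-action pairs. An action at $s\notin Z$ is \emph{noisy} if $|A(s)|\ge2$ and the action has at least two possible successors.
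\end{definition}

Policies are deterministic and stationary, so there are at most $2^n$ of them. Let $V^\pi(s)$ be the probability of reaching $Z$ from $s$ under $\pi$. For $s\notin Z$, the action value and the advantage are
\begin{align*}
Q^\pi(s,a)&:=\sum\nolimits_{s'}T(s'|s,a)V^\pi(s'),\\
D^\pi(s,a)&:=Q^\pi(s,a)-V^\pi(s).
\end{align*}
Note that $D^\pi(s,\pi(s))=0$. The optimal value $V^\star$ is the least function $u\ge0$ with $u\ge1$ on $Z$ and
\begin{equation}
u(s)\ge\sum\nolimits_{s'}T(s'|s,a)u(s'),\quad s\notin Z,\ a\in A(s);
\label{eq:super}
\end{equation}
see~\cite{baier}. In particular, a policy with no positive advantage is optimal at every state. The \emph{horizon} is the least expected time that an optimal policy takes from $s_0$ to $Z\cup\{V^\star=0\}$.

\begin{definition}\label{def:spi}
\emph{Sampled policy iteration} has a sample size $N\ge1$ and a threshold $\delta\ge0$. In iteration $k$ it draws $s_1',\dots,s_N'\sim T(\cdot|s,a)$ for each pair with $s\notin Z$, all draws being fresh and independent, and sets
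\[
\widehat Q_k(s,a):=\frac1N\sum\nolimits_{i=1}^N V^{\pi_k}(s_i').
\]
With $a^\star$ any maximizer of $\widehat Q_k(s,\cdot)$, the update is
\begin{equation}
\pi_{k+1}(s)=
\begin{cases}
a^\star,&\widehat Q_k(s,a^\star)>\widehat Q_k(s,\pi_k(s))+\delta,\\
\pi_k(s),&\text{otherwise.}
\end{cases}
\label{eq:rule}
\end{equation}
The stopping test is $\pi_{k+1}=\pi_k$. \emph{Exact policy iteration} uses $Q^{\pi_k}$ in place of $\widehat Q_k$.
\end{definition}

This is Algorithm~1 of~\cite{xuan} with evaluation run to convergence under their conditions (PE1)--(PE3). It is the setting of their Theorem~1 and Remark~2. We let the sequence $(\pi_k)$ continue past the stopping test, and define
\[
K_\kappa:=\inf\{k:V^{\pi_k}(s_0)>\kappa\}.
\]
A lower bound on $K_\kappa$ therefore also applies to a method that returns the best policy seen so far.

The first result is \cite[Lemma~3]{xuan}, in the form that we need.

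\begin{lemma}\label{lem:mono}
Suppose $\pi^+$ differs from $\pi$ at some state outside $Z$, and $D^\pi(s,\pi^+(s))>0$ at every such state $s$. Then $V^{\pi^+}\ge V^\pi$, with strict inequality at some state.
\end{lemma}

\begin{proof}
Run $\pi^+$ from $X_0=s$ and stop the chain at the hitting time $\tau_Z$ of $Z$. Then
\[
\mathbb E\,V^\pi(X_t)-V^\pi(s)=\mathbb E\sum\nolimits_{i<t\wedge\tau_Z}D^\pi(X_i,\pi^+(X_i)).
\]
The terms are nonnegative and the left side is at most $1$, so every changed state is transient. Each recurrent class outside $Z$ is thus closed under $\pi$ as well, and $V^\pi$ vanishes on it. Hence the left side tends to $V^{\pi^+}(s)-V^\pi(s)$.
\end{proof}

The second result is the only external lower bound that we use. Howard's algorithm is exact policy iteration with $\delta=0$, here applied to discounted rewards.

\begin{lemma}[Zhong and Ye {\cite[Thm.~2.1, Lemma~3.1]{zhong}}]\label{lem:zy}
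For every integer $d\ge3$ there is a deterministic discounted MDP with $O(d)$ states, at most two actions per state, and rational data of encoding length $O(d^2)$, on which Howard's algorithm makes at least $2^d$ improvements from some initial policy.
\end{lemma}

\section{Motivation}\label{sec:motivation}

We first exhibit an error whose probability does not decrease with $N$. In all our constructions, $Z=\{z\}$ and $f$ is an absorbing failure state. For $w\in[0,1]$, let $\lot w$ be the distribution with mass $w$ on $z$ and $1-w$ on $f$.

\begin{example}\label{ex:coin}
At state $c$, action $0$ stays at $c$ and action $1$ moves according to $\lot{1/2}$. This MDP is used in \cite[Example~1]{xuan} to illustrate nonuniqueness. Let $\bar X$ be the mean of $N$ fair bits.

If action $1$ is in use, then $\widehat Q_k(c,0)=1/2$ and $\widehat Q_k(c,1)=\bar X$. The algorithm moves to the self-loop exactly when $\bar X<1/2-\delta$. For $\delta=0$, this has probability
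\[
\tfrac12\bigl(1-\mathbb P(\bar X=\tfrac12)\bigr)\ge\tfrac14
\quad\text{for every }N.
\]
If action $0$ is in use, the algorithm moves back exactly when $\bar X>\delta$. For $\delta<1/2$, this has probability at least $1/2$.
\end{example}

In isolation the error is harmless, since it is soon repaired. For $\delta=0$, however, the action at $c$ stays fixed during $L$ given iterations with probability at most $(3/4)^L$. We will make progress at $s_0$ depend on such a streak, with $L$ exponential in the size of the MDP.

\section{Methodology}\label{sec:method}

This section builds a reachability MDP from a coin and a discounted base MDP. It contains two copies of the base, called counters, and a state that watches them. Section~\ref{sec:analysis} contains the proofs.

The \emph{coin} is a state $c$ with actions $0$ and $1$, whose successors lie in $\{c,z,f\}$. Let $v_b$ be its value under action $b$. We assume $v_0<v_1$ and put
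\[
\bar v:=(v_0+v_1)/2,\qquad\theta:=(v_1-v_0)/2.
\]

The \emph{base} has a set $Y$ of $m$ states, at most two actions per state, a kernel $P$, a discount $\lambda\in(0,1)$, and rewards $r$. An increasing affine change of the rewards does not affect Howard's algorithm, so we take $r\in[0,1]$. The normalized values of a base policy $\sigma$ lie in $[0,1]$ and are given by $U^\sigma(y)=W^\sigma(y,\sigma(y))$ and
\[
W^\sigma(y,a)=(1-\lambda)r(y,a)+\lambda\sum\nolimits_{y'}P(y'|y,a)U^\sigma(y').
\]
Let $\sigma_0,\dots,\sigma_L$ be a run of Howard's algorithm with $L\ge1$ improvements that ends at an optimal policy. Let $g\in(0,1]$ be a lower bound on all positive differences $W^{\sigma_i}(y,a)-U^{\sigma_i}(y)$. Fix $\kappa\in(0,1/2)$ and parameters
\begin{equation}
\rho:=\frac{(1-\lambda)\theta}{4}\le\frac18,\qquad
H\ge H_0:=\frac{7m}{\kappa\rho g}.
\label{eq:param}
\end{equation}
In the formulas below, a state also denotes its point mass.

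\subsection{Two Restartable Counters}

Counter $b\in\{0,1\}$ is designed to run while the coin uses action $b$. Define
\[
(\mu_1,\nu_1):=(c,\lot{\bar v}),\qquad(\mu_0,\nu_0):=(\lot{\bar v},c).
\]
Writing $V^\pi(\mu)$ for the mean of $V^\pi$ under $\mu$, we have
\begin{equation}
V^\pi(\mu_b)-V^\pi(\nu_b)=
\begin{cases}+\theta,&\pi(c)=b,\\-\theta,&\pi(c)\ne b.\end{cases}
\label{eq:sign}
\end{equation}
Counter $b$ has a \emph{control state} $y^b$ for each $y\in Y$, and a \emph{gate} $(y,a)^b$ for each state-action pair of the base. Action $a$ at $y^b$ leads to $(y,a)^b$. This gate has two actions, with distributions
\begin{align*}
\on:\quad&\lambda\sum\nolimits_{y'}P(y'|y,a)\,(y')^b\\
&\quad+(1-\lambda)\bigl[(1-\rho)\mu_b+\rho\lot{r(y,a)}\bigr],\\
\off:\quad&(1-\rho)\nu_b+\rho\lot{\mathbf 1\{a=\sigma_0(y)\}}.
\end{align*}
A counter is \emph{off} if all its gates use $\off$. It is \emph{at stage $i$} if all its gates use $\on$ and its control states follow $\sigma_i$. A policy is \emph{regular} if each counter is off or at some stage.

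Let $C$ be the set of all control states and gates, so $|C|\le6m$. A policy is \emph{quiet} if no action at a state of $C$ has positive advantage.

\subsection{The Watcher}

The initial state is a new state $x$. Its action $\wait$ has distribution $(1-1/H)\,x+(1/H)\,z$, so $V^\star(x)=1$.

For every $s\in C$ and $a\in A(s)$, the state $x$ also has an \emph{exit} $e_{s,a}$. This action goes to $f$ with probability $1-\kappa$. Otherwise it picks $s'\in C$ uniformly, moves to $s'$ if $s'\ne s$, and moves according to $T(\cdot|s,a)$ if $s'=s$. Consequently,
\begin{equation}
Q^\pi(x,e_{s,a})=\frac{\kappa}{|C|}\Bigl(\sum_{s'\in C}V^\pi(s')+D^\pi(s,a)\Bigr)\le\kappa.
\label{eq:exit}
\end{equation}
The best exit is therefore the one that names a pair of largest advantage. We call a policy \emph{aligned} if $x$ uses an exit $e_{s,a}$ with $\pi(s)=a$.

Finally, each action at a gate or at $x$ is routed through its own relay state. The action leads deterministically to the relay, whose single action has the distribution stated above. This changes no value. Every action at a state of $C\cup\{x\}$ is now deterministic, so $\widehat Q_k=Q^{\pi_k}$ there for every $N$. Only the coin can have noisy actions.

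The counters and their relays have at most $20m$ state-action pairs, and $x$ and its relays have at most $24m+2$. The size is thus at most $44m+6$, and the horizon is $2H$.

For $1\le j\le L$, let $\pi^{(j)}$ be an aligned policy in which the coin uses action $1$, counter $1$ is at stage $L-j$, and counter $0$ is off with its control states following $\sigma_0$.

\section{Convergence Analysis}\label{sec:analysis}

We analyze the construction for a general improvement rule, then derive the lower bounds, and then prove the upper bounds. Write $b_k:=\pi_k(c)$. The reduction uses two conditions.

\begin{itemize}
\item (R1) At every state whose actions are all deterministic, the update is \eqref{eq:rule} with exact action values and one fixed $\delta\ge0$.
\item (R2) In every iteration, conditionally on the past, $b_{k+1}\ne b_k$ with probability at least $q$.
\end{itemize}
Sampled policy iteration always satisfies (R1).

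\subsection{Dynamics of the Construction}

The next lemma shows that a counter follows Howard's algorithm while the coin selects it, and otherwise loses its progress.

\begin{lemma}\label{lem:counter}
Assume \textup{(R1)} and $\delta<1/H$, and let $\pi_k$ be regular.
\begin{enumerate}
\item[(a)] If $s\in C$ and $D^{\pi_k}(s,a)>0$, then $D^{\pi_k}(s,a)\ge\rho g$ and $\pi_{k+1}(s)=a$.
\item[(b)] Counter $1-b_k$ is off under $\pi_{k+1}$. Counter $b_k$ moves from off to stage $0$, or from stage $i$ to stage $\min\{i+1,L\}$. In particular, $\pi_{k+1}$ is regular.
\item[(c)] If $\pi_k$ is quiet, then counter $b_k$ is at stage $L$ under $\pi_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a counter $b$ and omit the superscript $\pi_k$. We compute the values in both modes and then read off the update.

First, suppose the counter is at stage $i$. Each passage through a gate leaves the counter with probability $1-\lambda$, so the Bellman equation on the counter has a unique solution. Substitution shows that it is given by
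\begin{equation}
V((y,a)^b)=(1-\rho)V(\mu_b)+\rho W^{\sigma_i}(y,a).
\label{eq:von}
\end{equation}
The advantages at control states are therefore $\rho$ times those of $\sigma_i$ in the base. At each gate $s$, for some $\omega\in[-1,1]$,
\[
Q(s,\on)-Q(s,\off)=(1-\rho)\bigl(V(\mu_b)-V(\nu_b)\bigr)+\rho\omega.
\]

Second, suppose the counter is off. Then
\begin{equation}
V((y,a)^b)=(1-\rho)V(\nu_b)+\rho\mathbf 1\{a=\sigma_0(y)\}.
\label{eq:voff}
\end{equation}
At $y^b$, the action $\sigma_0(y)$ therefore beats the other action, if there is one, by $\rho$. Every control state has value $(1-\rho)V(\nu_b)$ plus a number in $[0,\rho]$. Hence at each gate $s$, for some $\omega\in[-1,1]$,
\begin{multline*}
Q(s,\on)-Q(s,\off)\\
=(1-\lambda)(1-\rho)\bigl(V(\mu_b)-V(\nu_b)\bigr)+\rho\omega.
\end{multline*}

By \eqref{eq:param}, $(1-\lambda)(1-\rho)\theta=4\rho(1-\rho)\ge2\rho$. So in both modes, \eqref{eq:sign} shows that every gate prefers $\on$ by at least $\rho$ if $b=b_k$, and prefers $\off$ by at least $\rho$ otherwise.

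All positive advantages in $C$ are thus at least $\rho g>1/H>\delta$. A state of $C$ has at most two actions, so it switches exactly when its other action has positive advantage. This proves (a). The preferences of the gates, together with \eqref{eq:von} and \eqref{eq:voff} for the control states, give (b). If $\pi_k$ is quiet, no state of $C$ switches, and then (b) gives (c).
\end{proof}

The watcher selects the exit that names the most profitable switch. That switch is made in the same iteration, so the exit has lost its gain by the time it is evaluated.

\begin{lemma}\label{lem:watch}
Assume \textup{(R1)} and $\delta<1/H$, and let $\pi_k$ be regular and aligned. If $\pi_k$ is not quiet, then $\pi_{k+1}$ is aligned. If $\pi_k$ is quiet and $\delta\le1/(2H)$, then $\pi_{k+1}(x)=\wait$.
\end{lemma}

\begin{proof}
The current exit names a pair of advantage zero. Hence \eqref{eq:exit} gives $V^{\pi_k}(x)\le\kappa<1/2$ and
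\begin{align*}
D^{\pi_k}(x,e_{s,a})&=\frac{\kappa}{|C|}D^{\pi_k}(s,a),\\
D^{\pi_k}(x,\wait)&=\frac{1-V^{\pi_k}(x)}{H}\in\Bigl(\frac1{2H},\frac1H\Bigr].
\end{align*}
Suppose $\pi_k$ is not quiet. By Lemma~\ref{lem:counter}(a), some exit has advantage at least $\kappa\rho g/(6m)>1/H$. So $x$ switches to an exit $e_{s,a}$ with $D^{\pi_k}(s,a)>0$, however ties are broken. Lemma~\ref{lem:counter}(a) also gives $\pi_{k+1}(s)=a$, so $\pi_{k+1}$ is aligned.

If $\pi_k$ is quiet, then no exit has positive advantage, whereas that of $\wait$ exceeds $1/(2H)\ge\delta$.
\end{proof}

Combining the two lemmas gives the reduction.

\begin{theorem}\label{thm:amp}
Under \textup{(R1)} and \textup{(R2)}, starting from $\pi^{(j)}$, for every $t\ge1$,
\begin{equation}
\mathbb P(K_\kappa\le t)\le(1-q)^j+t(1-q)^L.
\label{eq:amp}
\end{equation}
If $\delta<1/H$, the same bound holds for the event that $K_\kappa\le t$ or the stopping test is met at some $k\le t$.
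\end{theorem}

\begin{proof}
The advantage of $\wait$ is at most $1/H$ under every policy. If $\delta\ge1/H$, then $x$ never switches to it, and $K_\kappa=\infty$ by \eqref{eq:exit}.

Now let $\delta<1/H$. By Lemma~\ref{lem:counter}(b), every $\pi_k$ is regular. Let $k^\circ$ be the first index at which the policy is quiet. By Lemma~\ref{lem:watch}, $\pi_k$ is aligned for all $k\le k^\circ$, so $V^{\pi_k}(x)\le\kappa$ for these $k$. By Lemma~\ref{lem:counter}(a), the stopping test fails for all $k<k^\circ$. It therefore suffices to bound $\mathbb P(k^\circ\le t)$.

Suppose $\pi_k$ is quiet, and put $b=b_k$. By Lemma~\ref{lem:counter}(c), counter $b$ is at stage $L$ at time $k$. Lemma~\ref{lem:counter}(b) leaves two cases.

If this counter has never been off, then $b=1$, $k\ge j$, and $b_0=\dots=b_k$. In particular $b_0=\dots=b_j$, which by (R2) has probability at most $(1-q)^j$.

Otherwise, let $i<k$ be the last time at which it was off. It is at stage $0$ at time $i+1$, so $k\ge i+1+L$. It is not off at times $i+1,\dots,k$, so $b_i=\dots=b_{k-1}=b$. Hence $k>L$ and $b_{k-L}=\dots=b_k$. For each $k$, this has probability at most $(1-q)^L$. A union bound over $L<k\le t$ completes the proof.
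\end{proof}

\subsection{Doubly Exponential Lower Bounds}

To treat positive thresholds we need an anticoncentration bound, which follows from the fourth moment method~\cite{berger}.

\begin{lemma}\label{lem:anti}
Let $X$ take finitely many values, each with probability at least $p$. Let $\bar X$ be the mean of $N$ independent copies. Then each of the events $\bar X\ge\mathbb EX$ and $\bar X\le\mathbb EX$ has probability at least $p/6$.
\end{lemma}

\begin{proof}
We may assume that $X$ has variance $v>0$, so $p\le1/2$. Since $(X-\mathbb EX)^2\le v/p$ always, $\mathbb E(X-\mathbb EX)^4\le v^2/p$. For $R=N(\bar X-\mathbb EX)$, it follows that
\[
\mathbb ER^4\le Nv^2/p+3N(N-1)v^2\le\frac{3}{2p}(\mathbb ER^2)^2.
\]
Because $\mathbb ER=0$, the H\"older and Cauchy--Schwarz inequalities give
\[
\frac{(\mathbb ER^2)^3}{\mathbb ER^4}\le(\mathbb E|R|)^2=4(\mathbb ER^+)^2\le4\,\mathbb ER^2\,\mathbb P(R>0).
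\]
Thus $\mathbb P(R>0)\ge p/6$. The same argument applies to $-R$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $d\ge3$ there is $H_d\le2^{\mathrm{poly}(d)}$ such that, for every $H\ge H_d$, there is a reachability MDP with size $O(d)$, horizon $2H$, and $V^\star(s_0)=1$, whose only noisy action is $\lot{1/2}$. It has policies $\pi^{(j)}$, $1\le j\le2^d$, with the following properties, where $\kappa=2^{-d}$.
\begin{enumerate}
\item[(i)] Let $\delta=0$ and start from $\pi^{(j)}$. Exact policy iteration stops at an optimal policy after $j+1$ improvements. For every finite $N$, sampled policy iteration satisfies
\[
\mathbb P(K_\kappa\le t)\le(3/4)^j+1/t,\qquad t=\exp(2^{d-3}).
\]
The same bound holds for stopping by iteration $t$, and it remains valid if $N$ varies with the iteration.
\item[(ii)] Start from $\pi^{(2^d)}$. For every $\delta\ge0$ and every $N\le dH^2/16$,
\[
\mathbb P(K_\kappa\le t)\le2/t,\qquad t=\exp(2^{d/2-11}).
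\]
\item[(iii)] Let $\delta=1/(2H)$ and $N\ge4dH^2$, and start from $\pi^{(j)}$. With probability at least $1-2^{-d}$, sampled policy iteration stops at an optimal policy after $j+1$ improvements.
\end{enumerate}
\end{theorem}

Taking $j=d$ in (i) gives the separation stated in the abstract. Taking $j=1$ gives an exact run of two improvements whose sampled version has expected length $2^{2^{\Omega(d)}}$.

\begin{proof}
Use the coin of Example~\ref{ex:coin}, for which $\theta=1/4$. Use the base of Lemma~\ref{lem:zy}, and keep the last $L=2^d$ improvements of its run. The base has encoding length $O(d^2)$. Hence $1-\lambda\ge2^{-\mathrm{poly}(d)}$, and Cramer's rule allows $g\ge2^{-\mathrm{poly}(d)}$. Take $H_d:=H_0$.

First, consider a run with $\delta\le1/(2H)$ in which the coin keeps action $1$. Counter $0$ never changes and has no positive advantage. Counter $1$ reaches stage $L$ at time $j$, so $\pi_j$ is the first quiet policy. By Lemma~\ref{lem:watch}, $\pi_{j+1}(x)=\wait$. The policy $\pi_{j+1}$ has no positive advantage, so it is optimal and the run stops there.

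In the exact run the coin does keep action $1$, because the self-loop has advantage zero. This proves the first claim of (i). In (iii), Hoeffding's inequality bounds the probability of leaving action $1$ by $e^{-2N\delta^2}\le e^{-2d}$ per iteration. Only $j+2$ iterations matter, and $(2^d+2)e^{-2d}\le2^{-d}$. This proves (iii).

Second, for $\delta=0$, Example~\ref{ex:coin} gives (R2) with $q=1/4$ for any sample sizes. Since $(3/4)^L\le e^{-L/4}=t^{-2}$, Theorem~\ref{thm:amp} gives the rest of (i).

Third, consider (ii). If $\delta\ge1/H$, then $K_\kappa=\infty$, as in the proof of Theorem~\ref{thm:amp}. Let $\delta<1/H$, and note that $H\ge4$. The coin leaves action $0$ with probability at least $1/2$. It leaves action $1$ on the event $E=\{\bar X\le1/2-1/H\}$.

Let $\mathbb P'$ be the law of $N$ independent bits of mean $1/2-1/H$. Lemma~\ref{lem:anti} gives $\mathbb P'(E)\ge1/24$. The likelihood ratio of $\mathbb P'$ with respect to fair bits has second moment $(1+4/H^2)^N$. By the Cauchy--Schwarz inequality,
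\[
\mathbb P(E)\ge\mathbb P'(E)^2e^{-4N/H^2}\ge2^{-10}e^{-d/4}\ge2^{-10-d/2}.
\]
So (R2) holds with $q=2^{-10-d/2}$. For $j=L$, the right side of \eqref{eq:amp} is at most $(1+t)e^{-qL}=(1+t)/t^2\le2/t$.
\end{proof}

\begin{remark}
Part (ii) shows that the prescription of \cite[Remark~2]{xuan} has the optimal order. On any MDP of size $n$ and horizon $h>0$, take $\delta=1/(4h)$. By Hoeffding's inequality, some $N=O(nh^2)$ keeps all errors below $\delta/2$ for $2^n$ iterations, with probability $1-2^{-n}$. Every switch then has positive advantage, so by Lemma~\ref{lem:mono} the run stops within $2^n$ iterations. Its last policy has all advantages at most $2\delta$. Summing them along an optimal path bounds the loss at $s_0$ by $2\delta h=1/2$. On our instances, dividing this $N$ by a sufficiently large absolute constant makes the time doubly exponential for every $\delta$.
\end{remark}

\begin{remark}
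Small transition probabilities are not essential. For $H=\lceil H_d\rceil$, all probabilities are rationals with $\mathrm{poly}(d)$ bits. Each relay can then be replaced by $\mathrm{poly}(d)$ single-action states that toss fair coins, as in~\cite{zwick}. This changes no value and no decision. The number of iterations in (i) is then $2^{2^{n^{\Omega(1)}}}$, with all positive probabilities equal to $1/2$ or $1$.
\end{remark}

The self-loop and the particular test \eqref{eq:rule} are not essential either. Call an improvement rule \emph{local} if it chooses $\pi_{k+1}(s)$ as a fixed randomized function of $\pi_k(s)$, $V^{\pi_k}(s)$, and the $N$ sampled successor values of each action at $s$.

\begin{corollary}\label{cor:local}
Let a local rule satisfy \textup{(R1)}. Suppose that, at a state with actions $\lot{1/2}$ and $\lot{1/2-1/(4N)}$, it leaves either action with probability at least $\alpha$. Then for every $d\ge3$ there are an MDP of size $O(d)$ with $V^\star(s_0)=1$ and an initial policy such that
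\[
\mathbb P(K_{2^{-d}}\le t)\le2/t,\qquad t=\exp(\alpha2^{d-1}).
\]
In this MDP, every policy reaches $\{z,f\}$ almost surely.
\end{corollary}

\begin{proof}
Use this state as the coin, with the same base as before. Apply Theorem~\ref{thm:amp} with $q=\alpha$ and $j=L=2^d$. The coin has no self-loop, each gate leaves its counter with probability at least $1-\lambda$, and $\wait$ reaches $z$ with probability $1/H$. Hence every policy is absorbed.
\end{proof}

Under these two actions, each outcome of the samples has at least $(1-1/(2N))^N\ge1/2$ times its probability under two copies of $\lot{1/2}$. So the hypothesis on $\alpha$ holds for every test that uses only the samples and, at this exact tie, leaves either action with probability at least $2\alpha$. A constant or inverse polynomial rate of false switches therefore still gives doubly exponential time. The same comparison shows that replacing $\widehat Q_k(s,\pi_k(s))$ by the known value $V^{\pi_k}(s)$ in Definition~\ref{def:spi}, with $\delta=0$, satisfies the hypothesis with $\alpha=1/8$.

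\subsection{Upper Bounds}

We now show that sampling costs at most one exponential. Let $p\in(0,1]$ be a lower bound on the positive transition probabilities of the noisy actions. Let $\Lambda$ be the largest number of improvements of exact policy iteration with threshold $\delta$, over all initial policies and all ways of breaking ties. By Lemma~\ref{lem:mono}, $\Lambda<2^n$.

\begin{theorem}\label{thm:upper}
For every $N$, $\delta$, and initial policy, sampled policy iteration meets the stopping test at a policy with all advantages at most $\delta$ after at most
\[
(\Lambda+1)(6/p)^{n(\Lambda+1)}
\]
iterations in expectation, if earlier stops are ignored. For $\delta=0$, this policy is optimal.
\end{theorem}

\begin{proof}
Given $\pi_k$, let $\pi^+$ be an exact update of it. Consider the event that, at each $s\notin Z$ with $|A(s)|\ge2$,
\begin{align*}
\widehat Q_k(s,\pi^+(s))&\ge Q^{\pi_k}(s,\pi^+(s)),\\
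\widehat Q_k(s,a)&\le Q^{\pi_k}(s,a)\quad\text{for all }a\ne\pi^+(s).
\end{align*}
By Lemma~\ref{lem:anti} and independence, its conditional probability is at least $(p/6)^n$.

On this event, a state that keeps its action in $\pi^+$ also keeps it in the sampled update. A state that switches in $\pi^+$ also switches in the sampled update, to some action $a$. Either $a=\pi^+(s)$, or
\[
Q^{\pi_k}(s,a)\ge\widehat Q_k(s,a)\ge\widehat Q_k(s,\pi^+(s))\ge Q^{\pi_k}(s,\pi^+(s)).
\]
In both cases $a$ is an exact maximizer. Thus the sampled update is an exact update for some way of breaking ties.

Split time into blocks of $\Lambda+1$ iterations. Given the past, a block consists of exact updates with probability at least $(p/6)^{n(\Lambda+1)}$. One update in such a block leaves the policy unchanged, and that policy has no advantage above $\delta$.
\end{proof}

Fix $p\le1/2$ and $\delta=0$. By Theorems~\ref{thm:main} and~\ref{thm:upper}, the worst-case expected number of iterations over MDPs of size at most $n$ is $2^{2^{\Theta(n)}}$, uniformly in $N$. This holds both for stopping and for first visiting an optimal policy.

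Corollary~\ref{cor:local} shows that false switches must be exponentially rare. An additive threshold can ensure this only by also ignoring small advantages, such as that of $\wait$. A relative threshold avoids this conflict. For $s'\sim T(\cdot|s,a)$, define
\[
D_\pm^\pi(s,a):=\mathbb E\max\bigl\{\pm(V^\pi(s')-V^\pi(s)),0\bigr\},
\]
so that $D^\pi=D^\pi_+-D^\pi_-$. Let $\widehat D_\pm$ be the corresponding sample means. The \emph{relative test} switches to any action with $\widehat D_+>e^\xi\widehat D_-$, and keeps the current action if there is none. It is motivated by the stability of values under multiplicative changes of the transition probabilities~\cite{solan}, a type of bound used for learning Markov chains in~\cite{bazille}.

\begin{theorem}\label{thm:relative}
Let $\eta,\zeta\in(0,1)$, $\xi=\eta/(2|S|)$, and
\[
N\ge\frac{192\,|S|^2}{p\,\eta^2}\ln\frac{2^{n+1}n^2}{\zeta}.
\]
With probability at least $1-\zeta$, policy iteration with exact evaluation and the relative test stops within $2^n$ iterations at a policy $\pi$ with $V^\pi\ge(1-\eta)V^\star$.
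\end{theorem}

\begin{proof}
By the Chernoff bound, an empirical transition frequency of a noisy action has relative error above $\xi/4$ with probability at most $2e^{-Np\xi^2/48}$. Each iteration has at most $n^2$ such frequencies. Hence, with probability at least $1-\zeta$,
\[
e^{-\xi/2}D_\pm\le\widehat D_\pm\le e^{\xi/2}D_\pm
\]
at all states with at least two actions, during the first $2^n$ iterations. On this event, an action that passes the test has $D_+>D_-$. By Lemma~\ref{lem:mono}, the run stops within $2^n$ iterations, at some policy $\pi$. No action passes the test in the last iteration, so
\begin{equation}
D^\pi_+(s,a)\le e^{2\xi}D^\pi_-(s,a).
\label{eq:balance}
\end{equation}
This also holds at single-action states, where $D^\pi_+=D^\pi_-$.

Let $0=w_0<\dots<w_\ell=1$ list $0$ and the values taken by $V^\pi$, so $\ell\le|S|$. Let $\phi$ be the continuous function with $\phi(0)=0$ and slope $e^{2\xi(\ell-i)}$ on $[w_{i-1},w_i]$. The slopes decrease, so for $0\le i\le\ell$ and $w\in[0,1]$,
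\[
\phi(w)-\phi(w_i)\le e^{2\xi(\ell-i-1)}\bigl[(w-w_i)^+-e^{2\xi}(w_i-w)^+\bigr].
\]
Take $w_i=V^\pi(s)$ and $w=V^\pi(s')$, and average over $s'\sim T(\cdot|s,a)$. By \eqref{eq:balance}, the function $u=\phi\circ V^\pi$ satisfies \eqref{eq:super}. Also $u\ge0$, and $u=\phi(1)\ge1$ on $Z$. Therefore $V^\star\le u\le e^{2\xi\ell}V^\pi\le e^\eta V^\pi$.
\end{proof}

\section{Case Study}

We illustrate the construction with the coin of Example~\ref{ex:coin} and $\delta=0$. All numbers below follow from the analysis; no simulation was run.

The table traces one possible run from $\pi^{(2)}$, showing the stage of each counter.
\begin{center}
\footnotesize
\begin{tabular}{c|ccccccc}
$k$&0&1&2&3&4&5&6\\\hline
$b_k$&1&1&0&1&1&1&0\\
counter 1&$L{-}2$&$L{-}1$&$L$&off&0&1&2\\
counter 0&off&off&off&0&off&off&off
\end{tabular}
\end{center}
In the exact run, $\pi_2$ is quiet and $\pi_3$ is optimal. In this run, a sampling error gives $b_2=0$. The coin recovers one iteration later, but counter $1$ has already been turned off. It must now repeat all $L$ stages without another error.

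For a concrete size, take $d=10$. The base of~\cite{zhong} then has $1189$ states, so our MDP has at most $52{,}322$ state-action pairs, and $L=1024$. From $\pi^{(20)}$, exact policy iteration makes $21$ improvements. For any odd $N$, condition (R2) holds with $q=1/2$. By \eqref{eq:amp}, the probability that the sampled method finds a policy of value above $2^{-10}$ within $10^{300}$ iterations is at most
\[
2^{-20}+10^{300}\cdot2^{-1024}<10^{-6}.
\]

\section{Conclusion}

With exact evaluation and zero threshold, a single sampled comparison can make policy iteration for reachability doubly exponential, at every finite sample size. The bound is tight when the noisy transition probabilities are bounded below. On our instances, an additive threshold helps only when the sample size reaches the order of the size times the squared horizon, whereas a relative test needs only polynomially many samples per action and iteration. These results assume converged policy evaluation and fresh samples. The effects of finitely many temporal-difference updates and of sample reuse remain open.

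\end{document}
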